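\documentclass[journal]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Short Proofs of the Regret--Memory Tradeoff in Adversarial Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tradeoff between regret and memory obtained by Xu and Zhao for adversarial bandits is given a short, self-contained proof. One telescoping product of importance weights bounds the expected weak regret of their hierarchical policy at every depth, with the original parameters and constants. For $K$ arms and $\Theta(\sqrt K)$ words of memory, a second proof removes the hierarchy itself. A policy with a randomly overwritten cache attains their expected weak and shifting regret bounds, with smaller constants and logarithmic factors. The potential function that analyzes the cache is simply the probability that it holds the benchmark arm.
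\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} the adversarial multi-armed bandit problem \cite{auer}, a player pulls one of $K$ arms at each of $T$ time steps and sees only the reward of that pull. No statistical assumption is made on the rewards. Performance is measured by regret against a benchmark chosen in hindsight. The benchmark is a single arm for weak regret, and a sequence made of at most $V$ constant pieces for shifting regret.

Classical policies such as EXP3 keep one number per arm. Xu and Zhao \cite{xz} showed that far less memory is enough. Their policy HLMC (Hierarchical Learning with Memory Constraints) places the arms at the leaves of a tree and runs EXP3 at each level on a separate time scale. Their main theorem states that two levels, and hence $\Theta(\sqrt K)$ words, give expected weak regret at most
\begin{equation}\label{eq:xz}
(4+2\sqrt2)\,T^{3/4}K^{1/4}(\ln K)^{1/2}.
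\end{equation}
With $D$ levels, the memory is $\Theta(DK^{1/D})$ and the regret is $O(DT^{1-\frac1{2D}}K^{\frac1{2D}})$ up to a logarithmic factor.

\subsection{Main Results}

We first prove this theorem as stated, for HLMC itself and at all depths (Sec.~\ref{sec:tree}). The proof in \cite{xz} assigns to each group of arms the reward that a hypothetical run of the lower level would earn there. It uses the independence of these runs to construct a bandit problem with noisy observations, proves a regret bound for EXP3 in that problem, and invokes the ordinary EXP3 bound at the lower level. Three levels are treated in a further appendix, and the details for more levels are omitted.

Our proof looks only at the trajectory actually played. The product $W$ of the importance weights along the path to the best arm has mean one and vanishes unless that arm is pulled. The expected regret of a step is therefore the mean of $W-1$ times the reward received. Telescoping $W-1$ produces exactly the sums that the EXP3 weights control, whatever the source of their feedback. No hypothetical runs, auxiliary bandit problem, or independence between epochs are needed, and depth $D$ takes no more work than depth two.

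We then show that the two-level bound can be reached with no group-level learner and no importance weights (Sec.~\ref{sec:flat}). In each epoch, about $\sqrt K$ cached arms compete with as many random arms. The winner overwrites a random cache entry with probability equal to its margin of victory. This policy has expected shifting regret at most
\[
6\,T^{3/4}(VK\ln K)^{1/4}.
\]
The case $V=1$ improves on (\ref{eq:xz}). The general case improves on \cite[Thm.~3]{xz}, which requires another routine, EXP3.S, and a second analysis of noisy observations.

The two proofs are independent. The first uses no outside result, and the second uses only Hoeffding's lemma. We do not revisit the separate high-probability result for EXP3.P in \cite[Thm.~2]{xz}.

\subsection{Related Work}

The original argument in \cite{xz} is the simplest earlier proof of (\ref{eq:xz}) that we know. Later work obtains a better dependence on $T$ by more elaborate means. With memory polylogarithmic in $KT$, Braverman \emph{et al.} \cite{bgwwz} obtain regret $\tilde O(KT^{2/3})$, and Brukhim \emph{et al.} \cite{bcc} obtain $\tilde O(K^{1/3}T^{2/3})$. Both build on the pool-pruning methods developed for full-information feedback in \cite{pz,pr}. The same memory regime is also studied in \cite[App.~D]{xing}. We do not compete with these rates.

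The weight calculation behind Lemma~\ref{lem:exp3} is due to Auer \emph{et al.} \cite{auer}, and it also opens \cite[App.~B]{xz}. We use it before it is converted into a regret bound. Products of importance weights are standard in off-policy evaluation \cite{pss}, and summing regrets along a path in a tree is familiar from chaining \cite{cggg}. In expectation, our telescoping terms equal the level-wise losses of \cite{xz}. The simplification is that, written in this form, they can be bounded directly.

The closest precursor of our cache is the algorithm of Peng and Rubinstein \cite[Sec.~2.3]{pr} for adaptive adversaries under full information. It combines fresh random experts with a long-term pool, and offsets the epochs in which a good expert is missed against the epochs in which it is retained. It uses $\tilde O(\sqrt K/\epsilon)$ memory for regret $\epsilon T$. In our oblivious setting, the margin rule makes the number of words independent of $\epsilon$. Keeping the best member of a fresh sample appears in \cite{pz}. That receiving the best of several choices can give horizon-free regret is shown, without memory constraints, in \cite{hints}. Within an epoch we use Hedge \cite{fs} with the block sampling of Awerbuch and Kleinberg \cite{ak}, a device also used in \cite{bcc}.

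\section{Problem Formulation}

There are $K\ge2$ arms. The adversary is oblivious, so the rewards $r_{i,t}\in[0,1]$ are fixed before play begins. At time $t$ the player pulls an arm $i_t$ and observes only $g_t=r_{i_t,t}$. As in \cite{xz}, each stored variable counts as one word of memory.

The shifting regret with hardness $V\ge1$ is
\begin{equation}
R_{\rm s}(T,V)=\max_{j_1,\dots,j_T}\sum_{t=1}^T r_{j_t,t}-\sum_{t=1}^T g_t,
\end{equation}
where the maximum is over arm sequences that switch at most $V-1$ times. The weak regret is $R_{\rm w}(T)=R_{\rm s}(T,1)$. A maximizing sequence depends only on the rewards and is therefore deterministic. Expectations are over the randomness of the policy, and all bounds hold for every assignment of rewards.

\section{Two Policies with Memory Constraints}

We first recall HLMC and then describe the cache policy.

\subsection{Learning with a Multi-Level Hierarchy}

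EXP3 on $n$ actions with rate $\gamma\in(0,1)$ starts from weights $w_1=\dots=w_n=1$. At step $s$ it draws an action $I_s$ from
\[
p_{j,s}=(1-\gamma)\frac{w_j}{\sum_k w_k}+\frac{\gamma}{n}.
\]
It then receives feedback $y_s\in[0,1]$ and multiplies $w_{I_s}$ by $\exp\big(\gamma y_s/(np_{I_s,s})\big)$.

HLMC is specified by integers $N_1,\dots,N_D\ge2$ with $\prod_dN_d\ge K$ and positive integers $S_1,\dots,S_D$ with $\bar T:=\prod_dS_d\ge T$. The arms are the leaves, all at depth $D$, of a tree of nested index ranges. A node at depth $d-1$ has at most $N_d$ children. The interval $[1,\bar T]$ is the only level-$0$ epoch, and each level-$(d-1)$ epoch is cut into $S_d$ equal level-$d$ epochs. Thus level-$D$ epochs are single time steps.

During each level-$(d-1)$ epoch, a fresh copy of EXP3 with rate
\begin{equation}
\gamma_d=\sqrt{N_d\ln N_d/(2S_d)}
\end{equation}
runs on the children of the node currently selected at depth $d-1$, which is the root if $d=1$. It selects one child for each level-$d$ epoch, and its feedback is the average of $g_t$ over that epoch. The selected leaf is pulled. If some $\gamma_d\ge1$, the policy may play arbitrarily.

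Play stops at time $T$. In the analysis we let it continue to $\bar T$ with zero rewards, which changes neither the first $T$ pulls nor the regret.

\subsection{Learning with a Cache}\label{sec:cache}

Let $N=\lceil\sqrt K\rceil$. The policy has $N$ \emph{cache slots}, initialized arbitrarily, and $N$ \emph{guest slots}. Slot $k\in\{1,\dots,2N\}$ holds an arm and a score $v_k$. Several slots may hold the same arm. Time is cut into epochs of $m$ blocks, each block having $b\ge2N$ steps numbered $0,\dots,b-1$. With $\eta=\sqrt{8\ln(2N)/m}$, an epoch proceeds as follows.

\begin{enumerate}
\item \emph{Sample.} Fill the guest slots with independent, uniformly random arms. Set all scores to zero.
\item \emph{Play.} At the start of each block, draw a slot $J$ with $\Pr(J=k)\propto e^{\eta m v_k}$, and an independent uniform offset $U\in\{0,\dots,b-1\}$. For each $k$, probe slot $k$ at step $(U+k)\bmod b$: pull its arm and add $1/m$ times the reward to $v_k$. At all other steps, pull the arm in slot $J$.
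\item \emph{Replace.} At the end of the epoch, with probability equal to the largest score minus the second largest, copy the arm of the top-scoring slot into a uniformly random cache slot.
\end{enumerate}

Scores lie in $[0,1]$, so the last step is well defined. A tie for the top score causes no replacement.

\section{Memory Complexity and Regret Performance of the Hierarchy}\label{sec:tree}

Only one copy of EXP3 is active at each level. HLMC therefore stores at most $\sum_dN_d$ weights and $O(D)$ other variables.

\begin{theorem}\label{thm:tree}
Let $D\ge2$, $a_d=N_d\ln N_d$, and $\lambda=(T/\prod_da_d)^{1/D}$. If $S_d\le\lceil\lambda a_d\rceil$ for every $d$ and $\prod_dS_d\ge T$, then HLMC satisfies
\begin{equation}\label{eq:main}
\E[R_{\rm w}(T)]\le 3D\,T^{1-\frac1{2D}}\Big(\prod_{d=1}^Da_d\Big)^{\frac1{2D}}.
\end{equation}
\end{theorem}

To prove the theorem, we express the regret through the rewards actually received. Fix a best arm $i^*$. Mark one child of every internal node, in such a way that the marks lead from the root to $i^*$. Consider the level-$d$ draw in force at time $t$, and let $p$ be the probability that it gave to the marked child. Put $X_{d,t}=1/p$ if that child was drawn and $X_{d,t}=0$ otherwise. Define
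\[
W_{0,t}=1,\qquad W_{d,t}=X_{1,t}\cdots X_{d,t}.
\]
These draws take place in the order $d=1,\dots,D$, and $X_{d,t}$ has mean one given everything before its draw. Hence $\E[W_{d,t}]=1$. Moreover, $W_{D,t}=0$ unless $i_t=i^*$. Since $r_{i^*,t}$ is deterministic, it follows that $\E[W_{D,t}\,g_t]=r_{i^*,t}$. Therefore
\begin{align}
\E[R_{\rm w}(T)]&=\E\sum_{t=1}^{\bar T}(W_{D,t}-1)g_t\nonumber\\
&=\sum_{d=1}^D\E\sum_{t=1}^{\bar T}W_{d-1,t}\,(X_{d,t}-1)g_t.\label{eq:tel}
\end{align}
The next lemma bounds sums of this form. It does not require any rewards to be defined for the actions that were not drawn.

\begin{lemma}\label{lem:exp3}
Run EXP3 for $S$ steps on $n$ actions, with a rate $\gamma\in(0,1)$ satisfying $n\ln n\le2\gamma^2S$. Let the feedback $y_s\in[0,1]$ be generated in any manner. For a fixed action $j$, put $X_s=\mathbb I(I_s=j)/p_{j,s}$. Then
\[
\E\sum_{s=1}^S(X_s-1)y_s\le4\gamma S.
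\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:exp3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
We first show that
\begin{equation}\label{eq:rates}
\E[R_{\rm w}(T)]\le4\bar T\sum_{d=1}^D\gamma_d .
\end{equation}
This is trivial if some $\gamma_d\ge1$. Otherwise, fix $d$ and a level-$(d-1)$ epoch $\mathcal T$. On $\mathcal T$, the factor $W_{d-1,t}$ is one nonnegative random variable of mean one, determined before the level-$d$ copy of EXP3 starts. In the notation of Lemma~\ref{lem:exp3} for that copy and its marked child,
\[
\sum_{t\in\mathcal T}(X_{d,t}-1)g_t=\frac{|\mathcal T|}{S_d}\sum_{s=1}^{S_d}(X_s-1)y_s .
\]
By the lemma, applied conditionally on the history before the copy starts, $\mathcal T$ contributes at most $4\gamma_d|\mathcal T|$ to the $d$-th term of (\ref{eq:tel}). Summing over epochs and levels gives (\ref{eq:rates}).

It remains to substitute the parameters. The bound (\ref{eq:main}) equals $3DT/\sqrt\lambda$, so we may assume $\lambda>9D^2$. The right side of (\ref{eq:rates}) equals $\sum_d\sqrt{8a_dS_d}\prod_{k\ne d}S_k$. It increases with each $S_d$, so it suffices to evaluate it at $S_d=\lceil\lambda a_d\rceil$. There $\gamma_d\le1/\sqrt{2\lambda}$, and $a_d\ge1$ gives
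\[
\bar T\le T(1+1/\lambda)^D\le e^{1/18}\,T .
\]
Since $\sqrt8\,e^{1/18}<3$, the theorem follows.
\end{proof}

Theorem~1, Theorem~5, and Corollary~2 of \cite{xz} are the following three special cases.

\begin{corollary}
The expected weak regret of HLMC is bounded as follows.

(a) Let $D=2$, $N_2=\lceil\sqrt K\rceil$, and $N_1=\lceil K/N_2\rceil\ge2$. With epoch length $S_2=\lceil\sqrt{Ta_2/a_1}\,\rceil$ and $S_1=\lceil T/S_2\rceil$, it is at most (\ref{eq:xz}).

(b) Let $D=3$, $N_1=N_2=\lceil K^{1/3}\rceil$, and $N_3=\lceil K/(N_1N_2)\rceil\ge2$. With $S_d=\lceil\lambda a_d\rceil$, it is at most $12\,T^{5/6}K^{1/6}(\ln K)^{1/2}$.

(c) Let $D\ge2$ and $N_d=\lceil K^{1/D}\rceil$, so that the memory is $O(DK^{1/D})$. With $S_d=\lceil\lambda a_d\rceil$, it is at most
\[
3\sqrt2\,D\,T^{1-\frac1{2D}}K^{\frac1{2D}}(\ln K)^{1/2}.
\]
\end{corollary}
\begin{proof}
In each case apply (\ref{eq:main}) with $\ln N_d\le\ln K$. In (a), $S_2=\lceil\lambda a_2\rceil$ and hence $S_1\le\lceil\lambda a_1\rceil$. Also $K\ge3$, so $N_1N_2\le K+\sqrt K\le1.6K$, and $6(1.6)^{1/4}<4+2\sqrt2$. In (b), $N_1N_2N_3\le2K$ and $9\cdot2^{1/6}<12$. In (c), $N_d\le2K^{1/D}$.
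\end{proof}

The conditions $N_1\ge2$ in (a) and $N_3\ge2$ in (b) are implicit in \cite{xz}, where the epoch parameters otherwise involve a division by zero.

\section{Memory Complexity and Regret Performance without a Hierarchy}\label{sec:flat}

The cache policy stores $2N$ arm indices, $2N$ scores, and $O(1)$ other variables. This is $\Theta(\sqrt K)$ words for every $T$.

\begin{theorem}\label{thm:flat}
Let $x=(T/(VK\ln K))^{1/4}$ and $q=\max\{1,\lfloor x/2\rfloor\}$. With $b=2Nq$ and $m=\lceil q^2\ln(2N)/2\rceil$, the policy of Sec.~\ref{sec:cache} satisfies
\begin{equation}\label{eq:flat}
\E[R_{\rm s}(T,V)]\le6\,T^{3/4}(VK\ln K)^{1/4}.
\end{equation}
\end{theorem}

Let $Z_s$ be the largest score at the end of a complete epoch $s$. We compare the benchmark with $Z_s$, and then $Z_s$ with the player. For the first comparison, an absent arm enters the cache at a rate that pays for its lead over $Z_s$, and a cached arm leaves at a rate that is paid for by its lag behind $Z_s$. The two coefficients are $N/K$ and $1/N$, which explains the choice of $N$.

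\begin{lemma}\label{lem:cache}
Fix an arm $i$. Let $\mu_s$ be its average reward over a complete epoch $s$, and let $P_s$ be the probability that it is in the cache when that epoch begins. Then
\[
\mu_s-\E[Z_s]\le N(P_{s+1}-P_s).
\]
\end{lemma}
\begin{proof}
By linearity, it suffices to prove this conditionally on the cache at the start of the epoch. The final score $v_k$ depends only on the arm in slot $k$ and on the offsets. Each probe time is uniform in its block, so $v_k$ has mean $\mu_s$ given that slot $k$ holds $i$.

Suppose that $i$ is in cache slot $k$, so $P_s=1$. It can be lost only if another slot wins and overwrites slot $k$. The margin of such a winner is at most $Z_s-v_k$, which is always nonnegative. Hence
\[
1-P_{s+1}\le\frac{\E[Z_s-v_k]}{N}=\frac{\E[Z_s]-\mu_s}{N}.
\]

Suppose that $i$ is not in the cache, so $P_s=0$. For a guest slot $k$, let $A_k$ be the event that it holds $i$, and let $Y_k\le Z_s$ be the largest score among the other slots. Then $Y_k$ is independent of $A_k$. Writing $u^+=\max\{u,0\}$, the probability that $A_k$ occurs and slot $k$ is copied is
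\[
\frac1K\,\E\big[(v_k-Y_k)^+\mid A_k\big]\ge\frac{(\mu_s-\E[Z_s])^+}{K}.
\]
These events are disjoint for the $N$ guest slots, and $N/K\ge1/N$. Hence $P_{s+1}\ge(\mu_s-\E[Z_s])/N$.
\end{proof}

The second comparison is the usual bound for Hedge, together with the cost of the probes.

\begin{lemma}\label{lem:hedge}
The expected average reward of the player over a complete epoch $s$ is at least
\[
\E[Z_s]-\frac{2N}{b}-\sqrt{\frac{\ln(2N)}{2m}} .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hedge}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Split a best benchmark sequence into at most $V$ constant pieces. Over the complete epochs contained in one piece, Lemma~\ref{lem:cache} telescopes to $\sum_s(\mu_s-\E[Z_s])\le N$. At most $V$ epochs either straddle a switch or are incomplete, and each of them costs at most $mb$. The two error terms in Lemma~\ref{lem:hedge} are each at most $1/q$. Therefore
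\begin{equation}\label{eq:flatraw}
\E[R_{\rm s}(T,V)]\le V(N+1)mb+2T/q .
\end{equation}

The bound (\ref{eq:flat}) equals $6T/x$, so we may assume $x>6$. Then $q\ge3$ and $\theta=q/x$ lies in $[3/8,1/2]$. We have $m\le q^2\ln(2N)\le2q^2\ln K$. Also $N(N+1)\le3K$, because $K\ge(N-1)^2+1$ and $N\ge2$. Thus (\ref{eq:flatraw}) is at most $(12\theta^3+2/\theta)\,T/x$. The factor in parentheses is convex in $\theta$ and is below $6$ at both endpoints.
\end{proof}

For $V=1$ and $K\ge3$, the bound (\ref{eq:flat}) is smaller than (\ref{eq:xz}). For $T\ge VK$, it is smaller than the bound $(6\sqrt2+1)T^{3/4}(VK)^{1/4}(\ln(KT))^{1/2}$ of \cite[Thm.~3]{xz}. If $V$ is unknown, the parameters can be tuned for $V=1$. The factor in the last step then becomes $12V\theta^3+2/\theta\le\frac32(V+3)$. The regret is at most $\frac32(V+3)T^{3/4}(K\ln K)^{1/4}$, which is sublinear for $V=o(T^{1/4})$, as in \cite[Thm.~4]{xz}.

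\section{Conclusions and Discussions}

The expected weak regret bounds of Xu and Zhao follow, at every depth, from the identity (\ref{eq:tel}) and one calculation with exponential weights. With $\Theta(\sqrt K)$ words, the upper level of their hierarchy can be replaced by a random overwriting rule. The potential of this rule stays in $[0,1]$, so weak and shifting regret are covered by the same argument.

Lemma~\ref{lem:cache} uses the fact that the content of a guest slot is independent of all the other scores. This independence is lost if the guests come from another cache. We do not know whether a comparably short argument can handle a chain of caches, and so retain the $T^{3/4}$ rate with $O(\log K)$ words.

\begin{thebibliography}{99}

\bibitem{auer}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol.~32, no.~1, pp.~48--77, 2002.

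\bibitem{xz}
X.~Xu and Q.~Zhao, ``Memory-constrained no-regret learning in adversarial multi-armed bandits,'' \emph{IEEE Trans. Signal Process.}, vol.~69, 2021. arXiv:2002.11804.

\bibitem{bgwwz}
V.~Braverman, S.~Garg, C.~Wang, D.~P. Woodruff, and S.~Zhou, ``Online learning with limited information in the sliding window model,'' arXiv:2601.03533, 2026.

\bibitem{bcc}
N.~Brukhim, N.~Cesa-Bianchi, and C.~Ciliberto, ``Lookahead identification in adversarial bandits: Accuracy and memory bounds,'' arXiv:2603.00803, 2026.

\bibitem{pz}
B.~Peng and F.~Zhang, ``Online prediction in sub-linear space,'' in \emph{Proc. SODA}, 2023. arXiv:2207.07974.

\bibitem{pr}
B.~Peng and A.~Rubinstein, ``Near optimal memory-regret tradeoff for online learning,'' in \emph{Proc. FOCS}, 2023. arXiv:2303.01673.

\bibitem{xing}
S.~Xing, K.~Wu, H.~He, Y.~Guo, and Y.~Shi, ``Agentic group evolution for frontier scientific discovery,'' arXiv:2612.00750, 2026.

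\bibitem{pss}
D.~Precup, R.~S. Sutton, and S.~Singh, ``Eligibility traces for off-policy policy evaluation,'' in \emph{Proc. ICML}, 2000.

\bibitem{cggg}
N.~Cesa-Bianchi, P.~Gaillard, C.~Gentile, and S.~Gerchinovitz, ``Algorithmic chaining and the role of partial feedback in online nonparametric learning,'' in \emph{Proc. COLT}, 2017. arXiv:1702.08211.

\bibitem{hints}
A.~Bhaskara, S.~Gollapudi, S.~Im, K.~Kollias, and K.~Munagala, ``Online learning and bandits with queried hints,'' in \emph{Proc. ITCS}, 2023.

\bibitem{fs}
Y.~Freund and R.~E. Schapire, ``A decision-theoretic generalization of on-line learning and an application to boosting,'' \emph{J. Comput. Syst. Sci.}, vol.~55, no.~1, pp.~119--139, 1997.

\bibitem{ak}
B.~Awerbuch and R.~Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{J. Comput. Syst. Sci.}, vol.~74, no.~1, pp.~97--114, 2008.

\bibitem{hoeffding}
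W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:exp3}}\label{app:exp3}

Let $z_s=\gamma y_s/(np_{I_s,s})\in[0,1]$. At step $s$, the drawn action carries at most a fraction $p_{I_s,s}/(1-\gamma)$ of the total weight. Since $e^z-1\le z(1+z)$ on $[0,1]$, the logarithm of the total weight grows by at most
\[
\frac{p_{I_s,s}\,z_s(1+z_s)}{1-\gamma}\le\frac{\gamma\,(y_s+z_s)}{n(1-\gamma)} .
\]
This logarithm starts at $\ln n$. It ends no lower than the final value of $\ln w_j$, which is $\frac\gamma n\sum_sX_sy_s$. Multiplying by $n(1-\gamma)/\gamma$ and rearranging, we obtain on every trajectory
\[
\sum_{s=1}^S(X_s-1)y_s\le\frac{n\ln n}{\gamma}+\sum_{s=1}^S(\gamma X_s+z_s).
\]
Now $n\ln n/\gamma\le2\gamma S$, $\E[X_s]=1$, and $\E[z_s]\le\frac\gamma n\E[1/p_{I_s,s}]=\gamma$. \qed

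\section{Proof of Lemma~\ref{lem:hedge}}\label{app:hedge}

In block $\tau$, let $p_{k,\tau}$ be the probability given to $J=k$, let $y_{k,\tau}$ be the reward of the probe of slot $k$, and put $h_\tau=\sum_kp_{k,\tau}y_{k,\tau}$. Each probe time is uniform in the block. Hence following $J$ throughout the block would earn expected average reward $\E[h_\tau]$. The probes lower this by at most $2N/b$.

Hoeffding's lemma \cite{hoeffding} states that $\ln\E[e^{\eta Y}]\le\eta\E[Y]+\eta^2/8$ for every random variable $Y\in[0,1]$. So $\ln\sum_ke^{\eta mv_k}$ grows by at most $\eta h_\tau+\eta^2/8$ in block $\tau$. It starts at $\ln(2N)$ and ends no lower than $\eta mZ_s$. Therefore
\[
Z_s-\frac1m\sum_{\tau=1}^mh_\tau\le\frac{\ln(2N)}{\eta m}+\frac\eta8=\sqrt{\frac{\ln(2N)}{2m}} .
\]
Taking expectations completes the proof. \qed

\end{document}
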